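# Online Reinforcement Learning without Value Functions: The Minimax Regret of Density Ratio Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ratio modeling allows sample-efficient exploration without Bellman completeness. The existing guarantee needs two function classes: one containing the occupancy ratio of every pair of policies, and one containing the optimal value function. It finds an $\varepsilon$-optimal policy in order $\varepsilon^{-4}$ episodes (Amortila et al., 2024a). We show that the value class is unnecessary, and we determine the cost of learning without it. Suppose the policy class has coverability $C$, and the policy and ratio classes have log-cardinality at most $L$. Up to horizon and logarithmic factors, the minimax sample complexity is $C^2L/\varepsilon^3$ and the minimax regret is $(C^2L)^{1/3}T^{2/3}$. Our algorithm rests on a one-sided test that certifies lower bounds on occupancy measures. Our lower bound holds with two actions, a polylogarithmic horizon and arbitrary learners. In particular, pairwise ratios cannot give $\sqrt T$ regret, whereas ratios against mixtures of policies do.

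## 1 INTRODUCTION

Reinforcement learning in large state spaces depends on function approximation, and much of its theory asks which object has to be approximated. The usual candidates are the dynamics and the value function. A third is the ratio between the state-action distributions of two policies, which is widely used in offline learning (Liu et al., 2018; Uehara et al., 2020).

We study the episodic online setting, where the learner collects its own data and competes with the best policy in a class $\Pi$. We measure the difficulty of exploration by the coverability $C$ of $\Pi$ (Xie et al., 2023). This is small when one unknown distribution covers the occupancies of all policies in the class.

Coverability alone does not make learning tractable (Jia et al., 2023). It does when combined with a Bellman complete value class (Xie et al., 2023). Amortila et al. (2024a) replaced completeness by density ratio modeling. Their algorithm, GLOW, takes a value class containing $Q^*$ and a class $\mathcal W$ containing the occupancy ratio of each pair of policies. Its sample complexity scales as $\varepsilon^{-4}$. This improves to $\varepsilon^{-2}$ if $\mathcal W$ also contains the ratios against mixtures of policies, which can require a far larger class.

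Two questions remain. Can a learner explore with density ratios and no value class? If so, what is the best rate that pairwise ratios allow?

In this work, we answer both. The table gives sample complexities, omitting horizon and logarithmic factors. Here $L$ bounds the log-cardinality of every class used.

| | Value class | Pairwise ratios | Mixture ratios |
|---|---|---|---|
| GLOW | required | $C^2L/\varepsilon^4$ | $CL/\varepsilon^2$ |
| Upper bound (Theorem 1) | none | $C^2L/\varepsilon^3$ | $CL/\varepsilon^2$ |
| Lower bound (Theorem 2) | none | $C^2L/\varepsilon^3$ | |

The results come from two ideas.

1. **A one-sided flow test.** The ratio class can supply its own test functions. If a reweighting of the data passes our test for a policy, it is approximately dominated by that policy's true occupancy. This holds even when the data do not cover the policy. Applied to costs, it gives an optimistic estimate for every policy.
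2. **Gates that pairwise ratios cannot describe.** We construct environments in which any two policies meet in few places. Each pairwise ratio then has a short description. Recognizing the best policy nevertheless requires learning a much larger number of hidden bits.

### 1.1 Related work

The closest work is Amortila et al. (2024a). We use their two ratio assumptions. We also use three of their techniques: clipping ratios, building mixture ratios from pairwise ones, and running each policy for a batch of episodes. GLOW uses ratios to test Bellman residuals of value functions, and its optimism comes from the value class. Our potential argument is a version of the one in Xie et al. (2023).

Other occupancy-based exploration methods need more structure. Huang et al. (2023) estimate clipped occupancies in low-rank MDPs. The model-free method of Amortila et al. (2024b) uses pushforward coverability and a policy optimization subroutine.

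Offline, Liu et al. (2018) and Uehara et al. (2020) fit ratios by testing the flow equation against a separate discriminator class. Van der Laan and Kallus (2026) fit occupancy ratios without Bellman completeness, and van der Laan et al. (2026) use tournaments for model selection in off-policy evaluation. These works evaluate a given policy on given data.

Our test functions are the comparison sets of minimum distance estimation (Yatracos, 1985; Devroye and Lugosi, 2001). Xie and Jiang (2021) build tests from pairs of candidate value functions in a related way. The lower bound uses the standard list recovery property of random codes, which we prove in the form needed.

### 1.2 Preliminaries

An MDP has horizon $H$, disjoint countable state sets $\mathcal X_1,\dots,\mathcal X_H$, and a countable action set $\mathcal A$. The initial distribution, transitions and rewards $r_h\in[0,1]$ are unknown. Write $\mathcal Z_h=\mathcal X_h\times\mathcal A$, $\mathcal Z=\bigcup_h\mathcal Z_h$ and $z_h=(x_h,a_h)$. For a policy $\pi$, let $d_h^\pi$ be the law of $z_h$, and let $J(\pi)=\mathbb E^\pi\sum_h r_h$.

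The learner is given a finite class $\Pi$ of Markov policies, possibly randomized. In episode $e$ it runs any policy $\pi^{(e)}$, which may be history dependent and need not lie in $\Pi$. Its regret is
$$\mathrm{Reg}_T=\sum_{e=1}^T\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi^{(e)})\Big).$$
A policy is $\varepsilon$-optimal if its value is at least $\max_{\pi\in\Pi}J(\pi)-\varepsilon$.

**Assumption 1 (Coverability).** For a known $C\ge1$ and all $h$, we have $\sum_{z\in\mathcal Z_h}\max_{\pi\in\Pi}d_h^\pi(z)\le C$.

Equivalently, there are distributions $\mu_h$ with $d_h^\pi\le C\mu_h$ for all $\pi\in\Pi$.

The learner is also given a finite class $\mathcal W$ of functions $\mathcal Z\to[0,\infty]$. For measures $d,d'$ on $\mathcal Z_h$, we say that $\mathcal W$ *contains* $d/d'$ if some $w\in\mathcal W$ equals this ratio wherever $d+d'>0$. We use $1/0=\infty$ and $1/\infty=0$.

**Assumption 2 (Pairwise Ratios).** $\mathcal W$ contains $d_h^\pi/d_h^{\pi'}$ for all $h$ and all $\pi,\pi'\in\Pi$.

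**Assumption 3 (Mixture Ratios).** $\mathcal W$ contains $d_h^\pi/(\frac1s\sum_{i=1}^sd_h^{\pi_i})$ for all $h$, all $s\le T$ and all $\pi,\pi_1,\dots,\pi_s\in\Pi$.

The learner is not told which function belongs to which policies. Neither assumption restricts the rewards or requires $\Pi$ to contain an optimal policy.

## 2 WEIGHT CLASSES

Our algorithm imitates a policy by reweighting past episodes. This section describes the weights.

Consider $n$ episodes and an integer scale $m\in[n]$. For a function $\varphi$ of an episode, define
$$\hat E[\varphi]=\frac1m\sum_{e=1}^n\varphi(\text{episode }e),\qquad S_h=\frac1m\sum_{e=1}^n d_h^{\pi^{(e)}}.$$
We divide by $m$, so $S_h$ has total mass $n/m$. A weight $v:\mathcal Z\to[0,1]$ represents the measure $vS_h$. The ideal weight for $\pi$ is
$$v_h^\pi=\min\{1,\ d_h^\pi/S_h\},$$
which represents $\min\{d_h^\pi,S_h\}$.

A finite class $\mathcal V$ of weights is *adequate* if, for every $\pi\in\Pi$ and $h$, some member equals $v_h^\pi$ wherever $d_h^\pi+S_h>0$. We also write $v_h^\pi$ for that member.

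**Lemma 1.** Suppose the data consist of $m$ episodes from each of $\pi_1,\dots,\pi_{t-1}\in\Pi$, where $2\le t\le T$. Under Assumption 2, the class
$$\mathcal V_t=\Big\{\min\Big\{1,\frac1{w_1+\dots+w_{t-1}}\Big\}:w_i\in\mathcal W\Big\}\tag{1}$$
is adequate. Under Assumption 3, so is
$$\mathcal V_t=\big\{\min\{1,w/(t-1)\}:w\in\mathcal W\big\}.\tag{2}$$

Neither class depends on the data. Their sizes are at most $|\mathcal W|^{t-1}$ and $|\mathcal W|$ respectively.

## 3 ALGORITHM

Algorithm 1 runs in epochs of $m$ episodes. Before each epoch, it certifies a lower bound on the cost $H-J(\pi)$ of every policy. It then runs the policy with the smallest certified cost. That policy is either good or poorly covered by the data, and coverability limits how often the second case occurs.

> **Algorithm 1 (Flow-Cert).**
> **Input:** classes $\Pi$ and $\mathcal W$, number of episodes $T$, epoch length $m$.
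> 1. Run any $\pi_1\in\Pi$ for $m$ episodes.
> 2. For $t=2,3,\dots$:
>    - Compute $\mathrm{Cert}(\pi)$ by (5), using all past episodes, the class $\mathcal V_t$ and the signal $y_h=1-r_h$.
>    - Run $\pi_t\in\arg\min_{\pi\in\Pi}\mathrm{Cert}(\pi)$ for $m$ episodes.
>
> Stop as soon as $T$ episodes have been run.

### 3.1 Flow Test

Add a step $0$ with a single state-action pair, whose transition is the initial distribution. Fix its weight at $v_0=m/n$. For $g:\mathcal Z_h\to[0,1]$, write
$$g(x,\pi)=\sum_a\pi(a\mid x)g(x,a),\qquad (P^\pi g)(z)=\mathbb E[g(x_h,\pi)\mid z_{h-1}=z].$$
With $\langle d,g\rangle=\sum_z d(z)g(z)$, true occupancies satisfy the flow equation
$$\langle d_h^\pi,g\rangle=\langle d_{h-1}^\pi,P^\pi g\rangle.\tag{3}$$

Given candidate weights $v=(v_1,\dots,v_H)\in\mathcal V^H$, we check whether they put more mass on a set than flows into it. Define
$$\varphi_h^{\pi,v,g}=v_h(z_h)g(z_h)-v_{h-1}(z_{h-1})g(x_h,\pi),\qquad q_h=\hat E[v_h(z_h)^2].$$
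The test statistic is
$$\Delta_h(\pi,v)=\max_{v'\in\mathcal V}\hat E\Big[\varphi_h^{\pi,v,\mathbf 1\{v_h>v'\}}\Big]+\frac{q_{h-1}+q_h}2.\tag{4}$$
Taking $v'=v_h$ shows that $\Delta_h\ge0$.

One of the tested sets is $\{v_h>v_h^\pi\}$, which is exactly where the candidate overstates the true occupancy. Transitions cannot increase the total overstated mass. Any increase from one step to the next must therefore appear in $\Delta_h$.

### 3.2 Certified Values

For a signal $y_h$ equal to either $r_h$ or $1-r_h$, let $Y(\pi)=\mathbb E^\pi\sum_hy_h$. Define
$$\mathrm{Cert}(\pi)=\max_{v\in\mathcal V^H}\ \sum_{h=1}^H\Big(\hat E[v_h(z_h)y_h]-\frac{q_h}2-H\Delta_h(\pi,v)\Big).\tag{5}$$
Up to sampling error, $\mathrm{Cert}(\pi)\le Y(\pi)$ for every policy, with near equality for covered policies (Lemmas 4 and 5). Certifying costs gives optimism, and certifying rewards gives pessimism.

## 4 MAIN RESULTS

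Let $\tilde C=C\ln(1+T)$ and $\iota=\ln(6HT|\Pi|/\delta)$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Run Flow-Cert with the classes (1) and
$$m=\Big\lceil\max\big\{(T^2\ln|\mathcal W|/\tilde C)^{1/3},\ (T\iota/\tilde C)^{1/2}\big\}\Big\rceil.$$
With probability at least $1-\delta$,
$$\mathrm{Reg}_T\le120H^2\Big((\tilde C^2\ln|\mathcal W|)^{1/3}\,T^{2/3}+\sqrt{\tilde CT\iota}\Big).$$
Under Assumptions 1 and 3, use the classes (2) and $m=\lceil(T\iota'/\tilde C)^{1/2}\rceil$, where $\iota'=\iota+3\ln|\mathcal W|$. Then $\mathrm{Reg}_T\le120H^2\sqrt{\tilde CT\iota'}$ with probability at least $1-\delta$.

The uniform mixture of the $T$ policies played has suboptimality $\mathrm{Reg}_T/T$. Under pairwise ratios, it is therefore $\varepsilon$-optimal after
$$\tilde O\Big(\frac{H^6C^2\ln|\mathcal W|}{\varepsilon^3}+\frac{H^4C\ln(|\Pi|/\delta)}{\varepsilon^2}\Big)$$
episodes. The bound does not depend on the number of states or actions. It applies in the setting of GLOW by taking $\Pi$ to be the greedy policies of the value class, and there it improves $\varepsilon^{-4}$ to $\varepsilon^{-3}$.

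To understand the leading term, ignore $H$. Covering every policy up to mass $\varepsilon$ can take $C/\varepsilon$ policies. A ratio against their mixture is built from that many members of $\mathcal W$, so it has complexity $(C/\varepsilon)\ln|\mathcal W|$. Estimation multiplies this by the usual $C/\varepsilon^2$. Our second result shows that no algorithm avoids the extra factor $C/\varepsilon$.

**Theorem 2.** Let $C\ge2$ and $0<\varepsilon\le2^{-11}$, and suppose
$$2500\log_2^2(C/\varepsilon)\le L\le2^{C/(256\varepsilon)}.$$
There are classes $\Pi$ and $\mathcal W$ of size at most $2^L$, and a family of MDPs with two actions and horizon $O(\log^3(CL/\varepsilon))$ satisfying Assumptions 1 and 2, with the following properties. For every learner and every $T\le2^{-21}C^2L/\varepsilon^3$:

1. On some MDP in the family, $\mathbb E\,\mathrm{Reg}_T\ge\varepsilon T$.
2. On some MDP in the family, the policy returned after $T$ episodes is $\varepsilon$-optimal with probability less than $1/3$.

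The learner may play and return policies outside $\Pi$. Choosing $\varepsilon=2^{-7}(C^2L/T)^{1/3}$, whenever this lies in the stated range, gives
$$\mathbb E\,\mathrm{Reg}_T\ge2^{-7}(C^2L)^{1/3}T^{2/3}.$$
The horizon in Theorem 2 is polylogarithmic, so on these instances the two theorems match up to polylogarithmic factors. They determine the exponents of $C$, $L$ and $T$ simultaneously.

The same certificate also gives offline policy optimization when only the comparator is covered.

**Corollary 1.** Suppose we have $n$ independent episodes from a policy $\pi_b$, and $\mathcal W$ contains $d_h^\pi/d_h^{\pi_b}$ for all $h$ and $\pi\in\Pi$. Let $C_\pi=\max_h\sum_zd_h^\pi(z)^2/d_h^{\pi_b}(z)$, which may be infinite. There is an algorithm, not given any $C_\pi$, whose output $\hat\pi$ satisfies, with probability at least $1-\delta$,
$$J(\pi)-J(\hat\pi)\le52H^2\sqrt{\frac{C_\pi\ln(6Hn|\Pi||\mathcal W|^3/\delta)}n}\qquad\text{for all }\pi\in\Pi.$$

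## 5 CONCLUSION

Under coverability, density ratios suffice for online reinforcement learning without any value class. Pairwise ratios give minimax regret of order $T^{2/3}$, while mixture ratios allow $\sqrt T$.

These results are statistical. Flow-Cert is not computationally efficient, it assumes exact realizability with finite classes, and we do not claim that its dependence on $H$ is optimal. Theorem 2 concerns learners without a value class. When a class containing $Q^*$ is also supplied and its greedy policies lie in $\Pi$, our $\varepsilon^{-3}$ upper bound applies, but we do not know whether it is tight.

## A ADDITIONAL PRELIMINARIES

**Proof outline:** This appendix proves Lemma 1 and a potential bound. Appendix B bounds the certificate from both sides. Appendix C derives Theorem 1 and Corollary 1. Appendix D, which can be read separately, proves Theorem 2.

### A.1 Additional Notation

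The counterpart of $\hat E$ under conditional expectations is
$$\bar E[\varphi]=\frac1m\sum_{e=1}^n\mathbb E^{\pi^{(e)}}[\varphi].$$
By the Markov property,
$$\bar E[\varphi_h^{\pi,v,g}]=\langle v_hS_h,g\rangle-\langle v_{h-1}S_{h-1},P^\pi g\rangle.\tag{6}$$
Let $\bar y_h(z)=\mathbb E[y_h\mid z_h=z]\in[0,1]$. We measure how poorly $\pi$ is covered by
$$u_h(\pi)=\sum_{z:\,d_h^\pi(z)>0}d_h^\pi(z)\min\Big\{1,\frac{d_h^\pi(z)}{S_h(z)}\Big\},\qquad U(\pi)=\sum_{h=0}^Hu_h(\pi).$$
Comparing terms at each $z$ gives
$$\sum_z(d_h^\pi-S_h)_+(z)\le u_h(\pi),\qquad\langle S_h,(v_h^\pi)^2\rangle\le u_h(\pi).\tag{7}$$
At step $0$ we have $v_0S_0=d_0^\pi=1$ and $q_0=u_0(\pi)=m/n$.

### A.2 Proof of Lemma 1

Here $S_h=\sum_{i<t}d_h^{\pi_i}$. For (1), choose $w_i\in\mathcal W$ representing $d_h^{\pi_i}/d_h^\pi$. If $d_h^\pi(z)>0$, then $\sum_iw_i(z)=S_h(z)/d_h^\pi(z)$, which gives the required weight. If $d_h^\pi(z)=0<S_h(z)$, then some $w_i(z)$ is infinite, and the weight is $0$ as required.

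For (2), choose $w$ representing $(t-1)d_h^\pi/S_h$. ∎

### A.3 A Potential Bound

**Lemma 2.** Let $\pi_1,\dots,\pi_R\in\Pi$, and let $U_t$ be $U(\pi_t)$ computed with $S_h=\sum_{i<t}d_h^{\pi_i}$. Under Assumption 1,
$$\sum_{t=1}^RU_t\le6HC\ln(1+R).$$

*Proof.* Fix $h$ and $z$ with $D=\max_{\pi\in\Pi}d_h^\pi(z)>0$. Put $s_t=d_h^{\pi_t}(z)/D\in[0,1]$ and $\Sigma_t=\sum_{i<t}s_i$. The contribution of $z$ to $U_t$ is at most
$$Ds_t\min\{1,1/\Sigma_t\}\le\frac{2Ds_t}{1+\Sigma_t}\le2D\log_2\frac{1+\Sigma_{t+1}}{1+\Sigma_t},$$
where we used $s\le\log_2(1+s)$ on $[0,1]$. The sum over $t$ telescopes to at most $3D\ln(1+R)$. Now sum over $z$ and over the $H+1\le2H$ steps. ∎

## B GUARANTEES FOR THE FLOW TEST

Throughout this appendix, $n$, $m$ and $\mathcal V$ are fixed in advance. Each $\pi^{(e)}$ may depend on earlier episodes. For $\zeta\in(0,1)$, put
$$\Lambda=\frac2m\ln\frac{6H|\Pi||\mathcal V|^3}{\zeta}.$$

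**Proof outline:** Lemma 3 gives one high probability event. On that event, Lemma 4 shows that no candidate weights can overstate a value, and Lemma 5 shows that the ideal weights nearly attain it.

### B.1 High Probability Event

Let $\Phi$ consist of all functions $\varphi_h^{\pi,v,\mathbf 1\{v_h>v'\}}$, $v_hy_h$ and $v_h^2$, for $h\in[H]$, $\pi\in\Pi$ and weights in $\mathcal V$. They take values in $[-1,1]$. Each involves at most three weights, so $|\Phi|\le3H|\Pi||\mathcal V|^3$.

**Lemma 3.** With probability at least $1-\zeta$,
$$|\hat E[\varphi]-\bar E[\varphi]|\le\tfrac12\hat E[\varphi^2]+\Lambda\qquad\text{for all }\varphi\in\Phi.\tag{8}$$

*Proof.* For $s\ge-1/2$ we have the elementary inequality $e^{s-s^2}\le1+s$. Conditionally on earlier episodes, it gives
$$\mathbb E\exp(\varphi/2-\varphi^2/4)\le1+\mathbb E\varphi/2\le\exp(\mathbb E\varphi/2).$$
Iterating over episodes shows that
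$$\exp\Big(\frac m2\big(\hat E[\varphi]-\bar E[\varphi]-\tfrac12\hat E[\varphi^2]\big)\Big)$$
has expectation at most one. Apply Markov's inequality and a union bound over $\pm\varphi$. ∎

Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, we also have
$$\hat E[(\varphi_h^{\pi,v,g})^2]\le q_{h-1}+q_h.\tag{9}$$

### B.2 Certificates Do Not Overstate

**Lemma 4.** If (8) holds and $\mathcal V$ is adequate, then $\mathrm{Cert}(\pi)\le Y(\pi)+2H^2\Lambda$ for all $\pi\in\Pi$.

*Proof.* Fix $\pi$ and $v\in\mathcal V^H$. Define the overstated mass
$$o_h=\sum_z(v_hS_h-d_h^\pi)_+(z),$$
so that $o_0=0$. For $h\ge1$, let $g=\mathbf 1\{v_h>v_h^\pi\}$. We claim that $o_h=\langle v_hS_h-d_h^\pi,g\rangle$. There are three cases.

- Where $S_h>0$, the bound $v_h\le1$ implies that $g=1$ exactly when $v_hS_h>d_h^\pi$.
- Where $S_h=0<d_h^\pi$, we have $v_h^\pi=1$, so $g=0$.
- Where $S_h=d_h^\pi=0$, neither side receives a contribution.

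Therefore
$$o_h\overset{(i)}=\bar E[\varphi_h^{\pi,v,g}]+\langle v_{h-1}S_{h-1}-d_{h-1}^\pi,P^\pi g\rangle\overset{(ii)}\le\Delta_h(\pi,v)+\Lambda+o_{h-1}.$$
Here (i) follows from (3) and (6), and (ii) follows from (8), (9) and $0\le P^\pi g\le1$. Since every $\Delta_j$ is nonnegative, $o_h\le\sum_{j=1}^H\Delta_j(\pi,v)+H\Lambda$.

Applying (8) to $v_hy_h$ gives
$$\hat E[v_hy_h]-q_h/2\le\langle v_hS_h,\bar y_h\rangle+\Lambda\le\langle d_h^\pi,\bar y_h\rangle+o_h+\Lambda.$$
Sum over $h$ and subtract $H\sum_j\Delta_j(\pi,v)$. The objective in (5) is then at most $Y(\pi)+(H^2+H)\Lambda$. ∎

### B.3 Certificates Are Tight for Covered Policies

**Lemma 5.** If (8) holds and $\mathcal V$ is adequate, then $\mathrm{Cert}(\pi)\ge Y(\pi)-8HU(\pi)-8H^2\Lambda$ for all $\pi\in\Pi$.

*Proof.* Take $v_h=v_h^\pi$, and write $u_h$ for $u_h(\pi)$. Apply (8) to $v_h^2$, using $v_h^4\le v_h^2$ and (7). This gives $q_h\le u_h+q_h/2+\Lambda$, so
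$$q_h\le2u_h+2\Lambda.\tag{10}$$
This bound also holds at $h=0$.

Let $g:\mathcal Z_h\to[0,1]$. Since $v_hS_h\le d_h^\pi$, equations (3), (6) and (7) give
$$\bar E[\varphi_h^{\pi,v,g}]\le\langle d_{h-1}^\pi-v_{h-1}S_{h-1},P^\pi g\rangle\le u_{h-1}.$$
Combining this with (8), (9) and (10),
$$\Delta_h(\pi,v)\le u_{h-1}+q_{h-1}+q_h+\Lambda\le3u_{h-1}+2u_h+5\Lambda.$$
Similarly, (7), (8) and (10) give
$$\hat E[v_hy_h]-q_h/2\ge\langle v_hS_h,\bar y_h\rangle-q_h-\Lambda\ge\langle d_h^\pi,\bar y_h\rangle-3u_h-3\Lambda.$$
The objective in (5) is therefore at least $Y(\pi)-(3+5H)U(\pi)-(3H+5H^2)\Lambda$. ∎

## C FINAL REGRET GUARANTEES

### C.1 Proof of Theorem 1

There are $R=\lceil T/m\rceil$ epochs. For each $t\ge2$, apply Lemma 3 with $n=(t-1)m$, $\mathcal V=\mathcal V_t$ and $\zeta=\delta/T$. With probability at least $1-\delta$, (8) holds in every such epoch, with
$$\Lambda_t=\frac2m(\iota+3\ln|\mathcal V_t|).$$

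Let $\pi^*$ be the best policy in $\Pi$, and recall that $Y=H-J$. The algorithm ensures $\mathrm{Cert}(\pi_t)\le\mathrm{Cert}(\pi^*)$. Lemmas 1, 4 and 5 then give
$$J(\pi^*)-J(\pi_t)\le8HU_t+10H^2\Lambda_t.$$
This also holds for $t=1$ with $\Lambda_1=0$, because $U_1=H+1$. Each epoch has at most $m$ episodes, so Lemma 2 yields
$$\mathrm{Reg}_T\le H^2\Big(48m\tilde C+20\sum_{t=2}^R(\iota+3\ln|\mathcal V_t|)\Big).\tag{11}$$

For the classes (1), use $\ln|\mathcal V_t|\le(t-1)\ln|\mathcal W|$ and $R-1\le T/m$. Then
$$\frac{\mathrm{Reg}_T}{H^2}\le48m\tilde C+\frac{20T\iota}m+\frac{60T^2\ln|\mathcal W|}{m^2}\le108(\tilde C^2\ln|\mathcal W|)^{1/3}T^{2/3}+68\sqrt{\tilde CT\iota}+48\tilde C.$$
If $\tilde C\le T$, the last term is at most $48\sqrt{\tilde CT\iota}$. Otherwise the theorem follows from $\mathrm{Reg}_T\le HT$.

For the classes (2), the right side of (11) is at most $H^2(48m\tilde C+20T\iota'/m)$, and the same calculation applies. ∎

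### C.2 Proof of Corollary 1

Let $\ell=\ln(6Hn|\Pi||\mathcal W|^3/\delta)$. For each $m\in[n]$, the class $\{\min\{1,mw/n\}:w\in\mathcal W\}$ is adequate. Let $\mathrm{Cert}_m$ be its certificate for $y_h=r_h$. Return the policy in a pair $(\pi,m)$ maximizing $\mathrm{Cert}_m(\pi)-4H^2\ell/m$.

With probability at least $1-\delta$, (8) holds for every $m$ with $\Lambda=2\ell/m$. By Lemma 4, the maximum is at most $J(\hat\pi)$. Since $C_\pi\ge1$, we have $U(\pi)\le2HmC_\pi/n$. Lemma 5 now gives, for all $\pi$ and $m$,
$$J(\pi)-J(\hat\pi)\le H^2(16mC_\pi/n+20\ell/m).$$
If $C_\pi\ell\le n$, take $m=\lceil\sqrt{n\ell/C_\pi}\rceil\le n$. Otherwise the claim is trivial. ∎

## D LOWER BOUND

**Proof outline:** An episode must pass a series of gates and then spell a secret name $\theta$. The policy with that name passes all the gates with constant probability. Every other policy in $\Pi$ is almost always stopped, which keeps coverability small even though there are many names. A learner may find its own way through the gates, but it still needs the name.

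Appendix D.1 constructs the policies and Appendix D.2 the MDPs. Appendix D.3 verifies the assumptions. Appendix D.4 shows that the name stays hidden, and Appendix D.5 concludes.

We use the following Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $X$ is binomial and $s\ge6\mathbb EX$, then
$$\Pr(X\ge s)\le2^{-s}.\tag{12}$$

### D.1 Parameters and Action Strings

Let $p=4\varepsilon$. Let $K=2^k$ be the largest power of two at most $C/(16\varepsilon)$, and let $\lambda$ be the largest power of two at most $L/19$. Set
$$M=\lambda K,\qquad N=\lambda K^4,\qquad\nu=\log_2N,\qquad B=2\nu.$$
The hypotheses of Theorem 2 give $K\ge256$ and $64k^2\le\lambda\le2^{K/8}$. Since $\nu=4k+\log_2\lambda$, it follows that
$$\nu^2\le\lambda,\qquad4\nu\le K.\tag{13}$$
Also $K>C/(32\varepsilon)$ and $\lambda>L/38$, so
$$n_0:=\frac{MK}{12p}\ge2^{-21}\frac{C^2L}{\varepsilon^3}.\tag{14}$$

To each name $\theta\in\{0,1\}^\nu$ and each context $x\in[M]$, we assign an action string $s_{\theta,x}\in\{0,1\}^{kB}$. We split it into $B$ consecutive *words* $s_{\theta,x}^1,\dots,s_{\theta,x}^B\in\{0,1\}^k$.

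**Lemma 6.** The strings can be chosen with the following two properties.

- **(a) Small overlaps.** For all $\theta\ne\theta'$ and every window of $k$ consecutive positions, $s_{\theta,x}$ and $s_{\theta',x}$ agree on that window for at most $6\lambda$ contexts $x$.
- **(b) List recovery.** For every $x$ and all sets $G_1,\dots,G_B\subseteq\{0,1\}^k$ of size at most $K/2$, fewer than $4K$ names satisfy $s_{\theta,x}^l\in G_l$ for every $l$.

*Proof.* Choose all bits independently and uniformly. For a fixed pair and window, the count in (a) is binomial with mean $M/K=\lambda$. By (12), property (a) fails with probability at most $N^2kB\,2^{-6\lambda}\le N^{-2}$. Here we used $kB\le N^2$ and $\lambda\ge\nu$.

For (b), take a union bound over the context, the sets and $4K$ distinct names. Since $N=2^{B/2}$, the failure probability is at most
$$M\,2^{KB}\,N^{4K}\,2^{-4KB}=M\,2^{-KB}\le1/N.$$
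The two failure probabilities sum to less than one. ∎

Fix such strings. They are known to the learner.

### D.2 The MDPs and the Policy Class

An instance consists of a secret name $\theta$ and a table of *keys*
$$\kappa(j,x,l,\sigma)\in\{0,1\},\qquad j\in[3\nu],\ x\in[M],\ l\in[B],\ \sigma\in\{0,1\}^k.$$
The actions are $0$ and $1$, and every state includes its step number. An episode proceeds as follows.

1. **Entry.** With probability $1-p$, the episode starts in an absorbing state $\bot$. Otherwise it enters gate $1$.
2. **Gates.** At the start of gate $j\in[3\nu]$, nature draws a fresh uniform context $x\in[M]$ and a fresh bit $b\sim\mathrm{Bernoulli}(\eta)$, where $\eta=1/(6\nu)$.
   - The gate lasts $kB$ steps. At its $i$-th step, the state holds $x$, $b$ and the last $\min\{i-1,k-1\}$ actions.
   - After the action at step $i=lk$, the bit becomes $b\oplus\kappa(j,x,l,\sigma)$, where $\sigma$ consists of the last $k$ actions.
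   - After the final update, the episode moves on if $b=1$ and goes to $\bot$ otherwise. The context and actions are then dropped from the state.
3. **Naming.** After the last gate there are $\nu$ steps, during which the state lists the naming actions taken so far. The last step pays $1$ if these $\nu$ actions spell $\theta$. All other rewards are zero.

The horizon is $H=6k\nu^2+\nu=O(\log^3(CL/\varepsilon))$.

The class $\Pi$ has one policy $\pi_\theta$ for each name. In a gate with context $x$, it plays the string $s_{\theta,x}$. In the naming steps it spells $\theta$, and at $\bot$ it plays $0$. These policies are Markov, and $\log_2|\Pi|=\nu\le L$.

For any name $\theta'$, let $f_{\theta',j}$ be the fraction of contexts $x$ for which
$$\bigoplus_{l=1}^B\kappa(j,x,l,s_{\theta',x}^l)=1.\tag{15}$$
On reaching gate $j$, the policy $\pi_{\theta'}$ passes it with probability $\eta+(1-2\eta)f_{\theta',j}$.

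We draw an instance by choosing $\theta$ uniformly. We then draw the keys uniformly, conditioned on (15) holding for $\theta'=\theta$ and all $j,x$. Write $\mathbb P_\theta$ for the resulting law given $\theta$. Under this law,
$$J(\pi_\theta)=p(1-\eta)^{3\nu}\ge p/2.\tag{16}$$

### D.3 Verifying the Assumptions

Call an instance *regular* if $f_{\theta',j}\le3/4$ for all $j$ and all $\theta'\ne\theta$.

**Lemma 7.** Under each $\mathbb P_\theta$, the instance is regular with probability at least $15/16$. Regular instances satisfy Assumption 1.

*Proof.* Fix $j$ and $\theta'\ne\theta$. The events (15) are independent across contexts. If $s_{\theta',x}\ne s_{\theta,x}$, the parity includes an unconstrained key and is uniform. By Lemma 6(a), at most $6\lambda$ contexts have equal strings. Hence $\mathbb Ef_{\theta',j}\le1/2+3/K\le0.52$.

Hoeffding's inequality gives $\Pr(f_{\theta',j}>3/4)\le e^{-M/10}\le N^{-25}$. A union bound over at most $3\nu N\le N^2$ pairs proves the first claim.

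For coverability, the state $\bot$ contributes at most $1$. At a step in a gate, there are at most $2MK$ other state-action pairs, and each has occupancy at most $p/M$. They contribute at most $2pK$.

At a naming step, the remaining contribution is at most the sum over policies of the probability of passing all the gates. For a regular instance this is at most $p(1+N(3/4)^{3\nu})\le2p$. In either case the total is at most $1+2pK\le1+C/2\le C$. ∎

**Lemma 8.** There is a class $\mathcal W$ with $\log_2|\mathcal W|\le L$ that satisfies Assumption 2 for every instance.

*Proof.* Consider any policy $\pi_{\theta'}$ at step $i$ of gate $j$. It reaches this gate with probability
$$\alpha_{\theta',j}=p\prod_{j'<j}\big(\eta+(1-2\eta)f_{\theta',j'}\big)\in(0,1).$$
Its occupancy puts mass $1-\alpha_{\theta',j}$ on $(\bot,0)$. In context $x$, it is supported on two pairs, one for each value of $b$. Both carry the window of $s_{\theta',x}$ that ends at position $i$.

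Let $\beta_{\theta'}(x)$ be the parity of the keys that the policy has already used in this gate. The pair with $b=\beta_{\theta'}(x)$ has mass $(1-\eta)\alpha_{\theta',j}/M$, and the other has mass $\eta\alpha_{\theta',j}/M$. In particular, the support does not depend on the instance.

Now consider the ratio for distinct names $\theta'$ and $\theta''$. In a context where their windows differ, the supports are disjoint, so the ratio takes known values in $\{0,\infty\}$. In a context where the windows agree, the ratio is determined by the two values of $\alpha$ and the bits $\beta_{\theta'}(x),\beta_{\theta''}(x)$. For $i\le k$ these bits are zero. For $i>k$, Lemma 6(a) shows that they are needed in at most $6\lambda$ contexts.

At $\bot$ and in the naming steps, the ratio is determined by the names and the fractions $f$. For equal names it is $1$ on the support.

Thus every ratio is specified by two names, a step, $6\nu$ fractions in $\{0,1/M,\dots,1\}$ and at most $12\lambda$ bits. Let $\mathcal W$ contain one function for each specification. Since $H\le N^2$ and $M+1\le N$, (13) gives
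$$\log_2|\mathcal W|\le4\nu+6\nu^2+12\lambda\le19\lambda\le L.\qquad∎$$

Because the supports are known, the same count holds under any fixed convention for $0/0$.

### D.4 The Name Stays Hidden

**Lemma 9.** Draw the instance as in Appendix D.2. For every learner and every $e\le n_0+1$, we have $\mathbb E\,J(\pi^{(e)})\le p/16$.

*Proof.* Episode $e$ enters the first gate with probability $p$, independently of the instance and of the past. Condition on this event throughout. It suffices to show that the episode is then rewarded with probability at most $1/16$.

Consider the transcript of the first $e$ episodes. It determines which keys were used and their values. Say that a name $\theta$ is *exposed* if either of the following occurs:

- some episode spells $\theta$ in the naming steps;
- for some $(j,x)$, all $B$ keys $\kappa(j,x,l,s_{\theta,x}^l)$ have been used, possibly in different episodes.

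A reward under $\mathbb P_\theta$ requires $\theta$ to be exposed.

**Step 1: Change of measure.** Let $\mathbb P_0$ be the law with independent uniform keys and no rewards. The parity constraints defining $\mathbb P_\theta$ involve disjoint sets of keys, one set for each $(j,x)$. Any collection of keys that omits at least one member of each set is independent and uniform under $\mathbb P_\theta$.

Take a transcript in which $\theta$ is not exposed. Its used keys form such a collection, and its rewards are zero under both laws. The remaining factors in its probability come from the learner's actions and nature's fresh draws, which are the same under both laws. The transcript therefore has the same probability under $\mathbb P_\theta$ and $\mathbb P_0$. Summing over these transcripts and taking complements,
$$\mathbb P_\theta(\theta\text{ is exposed})=\mathbb P_0(\theta\text{ is exposed}).\tag{17}$$

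**Step 2: No context is visited often.** Work under $\mathbb P_0$. Given the past, each of the first $e-1$ episodes visits gate $j$ with context $x$ with probability at most $p/M$. The number of such visits is thus stochastically dominated by a binomial with mean at most $n_0p/M=K/12$.

By (12) and (13), the probability that some $(j,x)$ receives at least $K/2$ of these visits is at most
$$3\nu M\,2^{-K/2}\le3\nu M/N^2\le1/N.$$
Outside this event, every $(j,x)$ is visited at most $K/2$ times in the first $e$ episodes.

**Step 3: Few names are exposed.** One visit to $(j,x)$ uses one word for each $l$. Outside the event in Step 2, Lemma 6(b) therefore shows that each $(j,x)$ exposes fewer than $4K$ names. The expected number of names spelled is at most $n_0p+1$. Hence the expected number of exposed names under $\mathbb P_0$ is at most
$$N\cdot\frac1N+3\nu M\cdot4K+\frac{MK}{12}+1\le13\nu KM.$$
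Averaging (17) over the $N=K^3M$ names bounds the probability of a reward by $13\nu/K^2\le13/(4K)<1/16$. ∎

### D.5 Proof of Theorem 2

Let the family consist of the regular instances in the support of our distribution. By Lemmas 7 and 8, they satisfy Assumptions 1 and 2. Values are nonnegative and regularity has probability at least $15/16$, so Lemma 9 gives
$$\mathbb E[J(\pi^{(e)})\mid\text{regular}]\le p/15\qquad\text{for all }e\le n_0+1.$$
By (14), $T\le n_0$.

For the first claim, sum over $e\le T$ and use (16). The expected regret, averaged over regular instances, is at least $Tp(1/2-1/15)\ge\varepsilon T$. Some instance in the family attains this bound.

For the second claim, treat the returned policy $\hat\pi$ as the policy of episode $T+1$. Some regular instance has $\mathbb E\,J(\hat\pi)\le p/15$. By (16), an $\varepsilon$-optimal policy has value at least $p/2-\varepsilon=p/4$. Markov's inequality shows that $\hat\pi$ reaches this value with probability at most $4/15<1/3$. ∎
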